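# Conservative adaptive group testing in the linear regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group testing algorithm is 'conservative' if it never declares an item defective without testing that item alone. Aldridge studied this rule for two-stage algorithms at constant prevalence $p$. We ask what the rule itself costs when the number of stages is unlimited. Confirming the output of binary splitting costs about half a test per defective item. We show that the true cost is far smaller, but not zero: it is asymptotic to $\frac12 p\log_2(1/p)$ tests per defective as $p\to0$, and the optimal rate is $1-p/2+o(p)$ bits per test. The lower bound rests on an inequality valid for every conservative algorithm: each negative pool forces, on average, $p/(1-p)$ tests whose result is already known. The matching algorithm is not nested. We also find that conservative testing misses the counting bound at every prevalence except $1/2$.

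## 1 Introduction

### 1.1 Group testing

In group testing there are $n$ items, some of which are defective. A test is applied to a set of items, and is positive exactly when the set contains a defective item. The task is to find the defective items using few tests. The problem originates with Dorfman [6], and [3] is a survey.

We work in the linear regime. Each item is defective independently with a known probability $p\in(0,1)$, which stays fixed as $n\to\infty$, and we put $q=1-p$. Tests are noiseless, every item must be classified correctly, and we minimise the expected number of tests $\mathbb ET$. A randomised algorithm is a mixture of deterministic ones, so we consider only the latter.

The *aspect ratio* of an algorithm is $\mathbb ET/n$. Its *rate* is $nH(p)/\mathbb ET$, where $H$ is the binary entropy. By the counting bound, the aspect ratio is at least $H(p)$.

### 1.2 Conservative adaptive testing

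An item that appears in a negative test is a definite nondefective, and we call it *cleared*. If all but one of the items in a positive test are cleared, the remaining item is defective. Aldridge [1] argued that a laboratory may not wish to rest a diagnosis on such a chain of inferences. He therefore studied *conservative* two-stage testing, in which each defective item must be the only item in some test. He gave nearly matching bounds on the number of tests. The best rate tends to $\ln2$ as $p\to0$, as it does for ordinary two-stage testing [10].

That model imposes two restrictions, and for small $p$ the limit on stages accounts for almost all the loss. Here we keep only the other one. An adaptive algorithm, which chooses each test after seeing all earlier results, is *conservative* if every defective item is at some time tested alone. How many tests does this rule cost?

Let $A(p)$ be the limit as $n\to\infty$ of the best aspect ratio of a conservative adaptive algorithm. Let $A_0(p)$ be the same quantity without the rule. The limits exist by subadditivity. Retesting every defective shows that
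$$H(p)\le A_0(p)\le A(p)\le A_0(p)+p .$$

The standard adaptive algorithms are *nested*: after a positive test, they test a subset of that pool. Examples are the algorithms of Sterrett [13], Sobel and Groll [12] and Hwang [8]; see [2] for rates in the linear regime. Zaman and Pippenger [16] analysed the best nested algorithm. Even without the conservative rule, its aspect ratio exceeds $H(p)$ by a term of order $p$. We know of no earlier lower bound on $A(p)$ that makes use of the rule. Bounds that hold for all algorithms include the counting bound and Ungar's theorem [15] that $A_0(p)=1$ for $p\ge(3-\sqrt5)/2=0.382$.

### 1.3 Main results

One might expect the rule to cost a constant number of tests per defective, since a search that ends by choosing between two items needs an extra test half the time. In fact the cost per defective tends to zero, and we find its exact asymptotics.

**Theorem 1.** *As $p\to0$,*
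$$A(p)=H(p)+\tfrac12p^2\log_2\frac1p+O(p^2),\qquad A(p)-A_0(p)=\tfrac12p^2\log_2\frac1p+O(p^2).$$
*In particular, the optimal rate of conservative adaptive testing is $1-p/2+o(p)$.*

By a *confirmation* we mean an individual test of an item already known to be defective. The paper has the following parts.

- **Binary splitting** (Theorem 2) is our baseline. It needs a confirmation for about half of the defectives.
- **Guarded search** (Theorem 8) gives the upper bounds in Theorem 1. It adds some extra items to each pool in a binary search, so that the defective being sought is almost never the last candidate.
- **A bound on confirmations** (Theorem 9) says that their expected number is at least $p/q$ times the expected number of negative pools.
- **Lower bounds on the number of tests** (Theorem 10) hold for every $n$ and complete the proof of Theorem 1. They also show that $A(p)>H(p)$ for all $p\neq1/2$, and that $A(p)=1$ exactly when $p\ge1-3^{-1/3}=0.307$.

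The lower bounds are explicit and informative at realistic prevalences. Guarded search is a theoretical construction, and the constant in our $O(p^2)$ upper bound is enormous.

## 2 Numerical values

Table 1 evaluates our explicit formulas. It includes the prevalence $p=0.027$ used in [1], where the best two-stage design considered needs $239.3$ tests per thousand items in the large-$n$ limit.

| $p$ | Counting bound | Binary splitting, no confirmations | Conservative lower bound (Theorem 10) | Binary splitting with confirmations (Theorem 2) |
|---|---|---|---|---|
| 0.027 | 179.1 | 181.3 | 180.9 | 194.6 |
| 0.1 | 469.0 | 475.6 | 484.9 | 523.0 |
| 0.2 | 721.9 | 738.8 | 766.9 | 827.6 |

*Table 1. Tests per thousand items as $n\to\infty$. Binary splitting uses pools of size 32, 8 and 4 respectively.*

At $p=0.1$ and $p=0.2$, every conservative algorithm is strictly worse than ordinary binary splitting.

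## 3 Algorithms for conservative adaptive testing

When describing an algorithm, we take probabilities conditionally on the results so far. A set is *positive* if it contains a defective item, and its *status* is whether or not it is positive. An item is *fresh* if it is defective with probability $p$ independently of all other items.

Making an uncleared nondefective item defective changes none of the results so far. This gives the following fact.

> $(*)$ An uncleared item is defective with probability at least $p$, even conditionally on the statuses of any other items.

If a test has probability $P$ of being positive, we call $1-H(P)$ its *waste*. The complete sequence of results and the defective set determine each other, so the chain rule for entropy gives
$$\mathbb ET=nH(p)+\mathbb E(\text{total waste}).\tag{1}$$
We also use the standard bounds (see [14])
$$4P(1-P)\le H(P)\le2\sqrt{P(1-P)}.\tag{2}$$
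By the first of these, the waste is at most $(2P-1)^2$. We call a test *fair* if $P=1/2+O(p)$, so a fair test wastes $O(p^2)$.

### 3.1 Binary splitting

The following is the familiar calculation for binary splitting [2, 8], with the confirmations added.

**Theorem 2.** *For each integer $a\ge1$, with $m=2^a$,*
$$A(p)\le p\left(\frac1{1-q^m}+a+\frac q{1+q}\right).$$

The last term is the cost of the confirmations.

*Proof.* Test $m$ fresh items. If the result is positive, find the first defective by halving $a$ times, always testing the first half. The earlier items are then cleared and the later ones are fresh. A confirmation is needed when the first defective is in an even position, which has conditional probability $q/(1+q)$. On average, one pass uses $1+(1-q^m)(a+q/(1+q))$ tests and classifies $(1-q^m)/p$ items. The renewal–reward theorem gives the result. ∎

### 3.2 Blocks, coins and warm items

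For the rest of Section 3, let $c>0$ be a constant, to be fixed in Subsection 3.5, and let $p$ be sufficiently small in terms of $c$. Implied constants may depend on $c$, but explicit numerical constants do not.

Let $m_0$ be the largest integer with $q^{m_0}\ge1/2$, so $m_0\sim(\ln2)/p$. A *block* is an ordered set of $m\le m_0$ items, independent of all other items, whose law is the prior conditioned on the set being positive. We make a block of size $m_0$ by testing sets of $m_0$ fresh items until one is positive. These tests are fair.

The first defective of a block is in position $j$ with probability
$$\frac{pq^{j-1}}{1-q^m}\in\left[p,\frac2m\right].\tag{3}$$
Suppose we learn the status of an initial segment of a block. If the segment is positive, it becomes a block and the other items become fresh. If it is negative, the other items form a block.

Our algorithm borrows two kinds of initial segment.

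- For $1/100\le\phi\le1/2$, a *$\phi$-coin* is the shortest initial segment that is positive with probability at least $\phi$, taken from a block of size $m\ge c/p$. By (3), its probability is $\phi+O(p)$, and both the coin and the rest of the block have at least $m/200$ items.
- A *warm item* is the first item of a block of size $m\ge m_0-p^{-1/2}$. It is defective with probability $w=p/(1-q^m)$, so $2p\le w\le2p+O(p^{3/2})$.

Until Subsection 3.5 we assume an unlimited supply of fresh items, coins and warm items. Each coin or warm item comes from a different block, so it is independent of everything already in use.

### 3.3 Testing one item fairly

We first show how to learn the status of a set using only fair tests. This resembles the simulation of a biased bit from fair bits [9], except that the surplus information must concern coins, where it remains useful.

**Lemma 3.** *Let $R$ be positive with probability $\theta\in[0.1,0.45]$. There is a procedure $\mathrm{Ask}(R)$, using only fair tests, whose results are logically equivalent to the status of $R$ together with the statuses of some of the coins it borrows. On average it uses at most 60 tests and at most 60 coins.*

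*Proof.* The odds $\rho=\theta/(1-\theta)$ lie in $[1/9,9/11]$. So we can write
$$\rho=(3/4)^r(1-\alpha),\qquad r\in\{0,\dots,7\},\quad 1/9<\alpha\le1/3 .$$
Put $\theta_0=\theta$. For $1\le j\le r+1$, let $\theta_j$ be the probability with odds $(3/4)^{r+1-j}$, so that $\theta_{r+1}=1/2$. For $0\le j\le r$, borrow a $\phi_j$-coin $F_j$, where
$$\phi_j=\frac{\theta_{j+1}-\theta_j}{1-\theta_j}.$$

Ignore for now the $O(p)$ errors in the coins. Then $R\cup F_0\cup\dots\cup F_j$ is positive with probability $\theta_{j+1}$. Given that it is positive, $F_j$ is positive with probability
$$\frac{\phi_j}{\theta_{j+1}}=1-\frac{\theta_j/(1-\theta_j)}{\theta_{j+1}/(1-\theta_{j+1})}=\begin{cases}1/4&j\ge1,\\ \alpha&j=0.\end{cases}$$
In particular $1/90\le\phi_j\le1/6$, so these coins are available. The procedure is as follows.

1. Test $R\cup F_0\cup\dots\cup F_r$. If it is negative, stop.
2. Find the statuses of $F_r,F_{r-1},\dots,F_0$ in turn, until one is positive. For $j\ge1$, borrow a new $1/3$-coin $F'$, test $F_j\cup F'$, and if that is positive test $F_j$. For $j=0$, call $\mathrm{Ask}(F_0)$.
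3. If every $F_j$ is negative, then $R$ is positive, and we stop. Otherwise a positive coin accounts for the result of step 1. We have then learned only the statuses of some coins, so $R$ again has probability $\theta$. Call $\mathrm{Ask}(R)$ afresh.

Each test made directly by this call has probability $1/2$ of being positive. The mean number of calls it makes directly is at most
$$\tfrac12(3/4)^r+\tfrac12(1-\rho)=\tfrac12\big(1+\alpha(3/4)^r\big)\le\tfrac23 .$$

Now restore the errors. A call directly uses at most 15 coins and 15 tests, and the events conditioned on above have probabilities bounded away from zero. So each probability changes by $O(p)$. Errors do not accumulate, since each call works from the exact probability of its argument.

Hence all tests are fair, $F_0$ is a legitimate argument, and the mean number of direct calls is at most $3/4$. The expected total number of calls is at most $\sum_{d\ge0}(3/4)^d=4$. The description of the results follows by induction on the number of calls. ∎

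**Lemma 4.** *Let $u$ be an item that is defective with probability $\pi\le0.21$. There is a procedure $\mathrm{Check}(u)$, using only fair tests, whose results are equivalent to the status of $u$ together with the statuses of some borrowed coins. If $u$ is defective, it is tested alone. On average the procedure uses at most 64 tests and at most 64 coins.*

*Proof.* While $\pi<0.1$, test $u$ together with a new $\phi$-coin, where $(1-\pi)(1-\phi)=1/2$. Stop if the result is negative. If it is positive, update $\pi$, which at most doubles. Each such test is negative with probability at least $1/3$, so on average there are at most three of them.

Once $\pi\in[0.1,0.21]$, borrow a $\pi/(1-\pi)$-coin $F$. The set $\{u\}\cup F$ is positive with probability $2\pi+O(p)$, so we may apply Ask to it. If it is negative, stop. Otherwise $u$ is defective with probability $1/2+O(p)$, and we test it alone.

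If $u$ is defective, it accounts for the positivity of every set containing it. If it is not, the positivity of $u$ together with a coin says exactly that the coin is positive. So the results have the stated form. ∎

### 3.4 Guarded search

We now search a block for its first defective. We repeatedly bisect the posterior distribution, as in Horstein's scheme [7], and finish one item at a time, as in Sterrett's [13]. The new ingredient is a *guard* of extra items placed at the end of each pool.

A *list* is an ordered set $U=(u_1,\dots,u_m)$ known to be positive. The *mass* $\mu_j$ is the probability that $u_j$ is the first defective of $U$, and we write $\sigma_j=\mu_1+\dots+\mu_j$. The *hazard* of $u_j$ is $\mu_j/(1-\sigma_{j-1})$, its probability of being defective given that its predecessors are not. An item is *exposed* in the list if its hazard exceeds $0.21$, so that Lemma 4 will not apply to it.

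Put $\epsilon=10^{-4}$. The procedure $\mathrm{Search}(U)$ repeats the appropriate step below, with updated masses and indices, until it returns an item.

**Individual step, if $\mu_1>\epsilon$.** If $u_1$ is exposed, test it alone. Otherwise run $\mathrm{Check}(u_1)$. If $u_1$ is defective, return it. If not, delete it from $U$.

**Pooled step, if $\mu_1\le\epsilon$.** Let $k+1$ be the first index $j$ with $\sigma_{j-1}+5\mu_j>1/2$, and let $S=(u_1,\dots,u_k)$. Form a guard from items not used before in the search:
$$G=(f\text{ fresh items},\ \text{one warm item},\ \text{two fresh items}).$$
Here $f\ge0$ is least such that $S\cup G$ is positive with probability $P\ge1/2$. Test $S\cup G$.

- If it is negative, delete $S$ from $U$.
- If it is positive, call $\mathrm{Search}(SG)$, where $SG$ is $S$ followed by $G$. If that call returns an item of $S$, return the same item. Otherwise delete $S$ from $U$.

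The warm item makes the last four hazards of a long guard about $1/5,\ 1/2,\ 1/2,\ 1$. With only fresh items, the third from last would be about $1/3$, which is too large for Check and too small for a fair individual test.

**Lemma 5.** *A search started on a block has the following properties.*

1. *The results of a completed call are equivalent to the statement that the returned item is the first defective of its list, together with the statuses of some coins and guard items introduced during the call. Every item found defective has been tested alone.*
2. *The hazard of an item in a list is the same at the start of every step of that list's call, until the item is deleted.*
3. *In every list, $\mu_{j'}\le3\mu_j$ whenever $j<j'$.*
4. *Only the last four items of the block, and the last three items of each list $SG$, can be exposed.*

*Proof.* Part 1 follows by induction from Lemma 4, because a positive result for $S\cup G$ is implied by the defective that $\mathrm{Search}(SG)$ returns.

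Consider a step after which the call continues, together with any recursive call it makes. By part 1, its results say that the deleted items are nondefective, and otherwise concern only new, independent items. Conditioning on an initial segment being negative leaves the later hazards unchanged. This proves part 2.

Part 3 holds for a block, and is preserved by deleting an initial segment. The masses in a new list $SG$ are proportional to the probabilities $\nu_j$, before the test, that position $j$ holds the first defective of $SG$. So the inequality is inherited when both positions are in $S$. If position $j'$ is in $G$, then by $w\le3p$ and $(*)$,
$$\nu_{j'}\le3p\,\mathbb P(\text{no defective before position }j)\le3\nu_j .$$

For part 4, an item of the block with at least four successors has hazard at most $p/(1-q^5)=1/5+O(p)$. In $SG$, the item $u_j\in S$ has hazard $\mu_j/(P-\sigma_{j-1})\le1/5$, by the choice of $k$. Each of the first $f$ guard items has hazard at most $p/(1-(1-w)q^3)\le1/5+O(p)$. ∎

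A defective in a guard diverts the search, and the diversion has guards of its own. We must show that this process dies out. We count steps at all levels of the recursion in time order, regarding a pooled step as over once its own test is done.

**Lemma 6.** *On average, a search started on a block makes at most $2/\epsilon$ individual steps and at most $8\log_2(3/p)$ pooled steps.*

In particular, it borrows at most $128/\epsilon$ coins and $8\log_2(3/p)$ warm items on average.

*Proof.* Consider a pooled step, and let $g=P-\sigma_k$ be the probability that $S$ is negative and $G$ is positive. The choice of $k$ gives $1/2-5\mu_{k+1}<\sigma_k\le1/2$, and the choice of $f$ gives $P\le1/2+5p$. By Lemma 5, every mass is at most $3\epsilon$. By $(*)$, we have $\mu_{k+1}\ge p(1-\sigma_k)\ge p/2$. Therefore
$$\sigma_k\ge\tfrac13,\qquad g\le5\mu_{k+1}+5p\le15\mu_{k+1}.\tag{4}$$

Define the *home* of an item to be the original block if it belongs to that block, and otherwise the ordered set $SG$ in whose guard it entered. Let $X_u(t)$ be the probability, after $t$ steps, that $u$ is the first defective of its home. This is a martingale from the time $u$ enters, which for a guard item is just before its guard is tested. Write $x_u$ for its starting value.

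While $u$ is in the current list, $X_u$ equals its mass. This is because $u$ has the same uncleared predecessors in that list as in its home.

Fix $t$, and let $\Gamma$ be the sum of $g$ over the pooled steps among the first $t$ steps. The starting values sum to $1$ over the block and to $g$ over a guard. Summing over the items that have entered, we get
$$\mathbb E\sum_uX_u(t)=\mathbb E\sum_ux_u=1+\mathbb E\Gamma<\infty.\tag{5}$$

Let $\psi$ be continuous and convex with $\psi(0)=0$, so that each $\psi(X_u)$ is a submartingale. In a pooled step, the martingale of $u_j\in S$ moves from $\mu_j$ to $\mu_j/P$ with probability $P$, and to $0$ otherwise. Keeping only these expected increments gives
$$\mathbb E\sum_u\big(\psi(X_u(t))-\psi(x_u)\big)\ge\mathbb E\sum_{\text{pooled steps}}\ \sum_{j\le k}\big(P\psi(\mu_j/P)-\psi(\mu_j)\big).\tag{6}$$

First take $\psi(x)=x^2$ on $[0,6\epsilon]$, continued along its tangent, so that $0\le\psi(x)\le12\epsilon x$. We have $\mu_j/P\le6\epsilon$. By Lemma 5 and (4), the inner sum in (6) is
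$$\Big(\frac1P-1\Big)\sum_{j\le k}\mu_j^2\ge\frac12\cdot\frac{\mu_{k+1}}3\cdot\sigma_k\ge\frac g{270}.$$
Thus
$$\mathbb E\Gamma\le270\cdot12\epsilon\,(1+\mathbb E\Gamma)=0.324\,(1+\mathbb E\Gamma).$$
So $\mathbb E\Gamma<1$, and the quantity in (5) is at most $2$.

An individual step finds a new defective with probability greater than $\epsilon$, and that item has $X_u=1$ from then on. So the first $t$ steps include at most $2/\epsilon$ individual steps on average.

Next take $\psi(x)=x\log_2x\le0$. The inner sum in (6) is now $\sigma_k\log_2(1/P)\ge1/4$. Every starting value is at least $p/3$: this follows from (3) for the block, and a guard item has $x_u\ge p(1-P)$. So the left side of (6) is at most $2\log_2(3/p)$, which gives the bound on pooled steps. Finally let $t\to\infty$. ∎

**Lemma 7.** *Suppose a search is started on a block of size at least $c/p$, is possibly cut short, and makes $L$ pooled steps. Its expected waste is at most*
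$$\big(\tfrac p2+O(p^2)\big)\,\mathbb EL+O(p).$$
*If the confirmations of last guard items are omitted, the term $p/2$ may be deleted.*

*Proof.* The test in each pooled step is fair. By Lemmas 4 and 6, the calls to Check make $O(1)$ fair tests on average. It remains to consider the tests of exposed items.

The last four items of the block are tested as exposed items only if its first defective is among them. By (3), this has probability $O(p)$, so they contribute $O(p)$ to the expected waste.

Now condition on the results before a given pooled step. The last three items of its guard are tested as exposed items only if one of them is defective, which has probability at most $5p$. By Lemma 5, their probabilities of being defective when so tested are
$$\frac w{1-(1-w)q^2}=\frac12+O(\sqrt p),\qquad\frac1{2-p},\qquad1 .$$
The first two tests waste $O(p)$ each, and so contribute $O(p^2)$. The third is a confirmation and wastes $1$. It occurs only if the last item is the sole defective in $S\cup G$, which has probability
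$$(1-P)\frac pq\le\frac p2+O(p^2).\qquad∎$$

### 3.5 The full algorithm

We still have to supply the coins and warm items. A block that has lent many times must itself be searched, and that search needs further loans. The scheme sustains itself because a block can lend more often than an average search borrows.

**Theorem 8.** *As $p\to0$, we have $A(p)\le(1+p/2)H(p)+O(p^2)$ and $A_0(p)\le H(p)+O(p^2)$.*

*Proof.* Put $B=3\cdot10^6$, $J=\lfloor p^{-1/2}\rfloor$ and $c=200^{-B}/2$. Let $M$ be a large integer, depending on $p$ but not on $n$. We keep a store of blocks that lend coins and a store of blocks that lend warm items. Each store holds $Mm_0$ blocks, all created at size $m_0$. We also keep a queue of blocks, initially empty.

Each round of the algorithm runs as follows.

1. Take a block from the queue, or make a new block if the queue is empty.
2. From each store choose $M$ blocks of equal size, which is possible by the pigeonhole principle.
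3. Run Search on the block from step 1, letting each chosen block lend at most once. If it requests more than $M$ coins or more than $M$ warm items, abandon the search. In that case, test individually all items of the searched block, of its guards, and of the blocks that lent in this round.
4. Remove from the stores any blocks that have been tested individually, and any whose warm item was found defective. The other items of the latter are fresh.
5. Move to the queue each block that has now lent $B$ coins or $J$ warm items during its life. Refill the stores with new blocks.

If fewer than $M/p$ fresh items remain just before a search or a block-making test, we stop and test all unclassified items individually. A guard has at most $1/p$ items, so no search runs out of fresh items.

By Lemma 5, between rounds every unclassified item is either fresh or in a block in a store or the queue. Blocks that lend coins never have size below $200^{-B}m_0\ge c/p$. Blocks that lend warm items never have size below $m_0-J$. So the earlier lemmas apply, and the algorithm is correct and conservative. Each round finds a new defective, so there are at most $n$ rounds, and at most $pn$ on average.

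*Abandoned searches.* Let $Z$ be the number of loans that a search would request if it had unlimited lending blocks of the chosen sizes. The law of $Z$ depends only on three block sizes, so for fixed $p$ there are finitely many possible laws, whatever $M$ is. Each has finite mean by Lemma 6. Hence $M\,\mathbb P(Z>M)\to0$ uniformly over them as $M\to\infty$. Abandoning a search takes at most $(3M+1)/p$ tests. We may therefore fix $M$ so that it wastes at most $p$ per round on average.

*The final tests.* Let $Y_i$ be the number of coins lent in round $i$ divided by $B$, plus the number of warm items lent divided by $J$. Then $0\le Y_i\le2M$. By Lemma 6, its mean given the earlier rounds is at most
$$\frac{128}{\epsilon B}+\frac{8\log_2(3/p)}J\le1 .$$
During any interval of rounds, at most $2Mm_0+\sum_iY_i$ blocks join the queue. This is because a block not already in a store must make all its loans within the interval.

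Each round that starts with a nonempty queue removes one block from it. Looking back to the last round that started with an empty queue, we see that the queue never has more than
$$2Mm_0+1+\max_{a\le b}\sum_{i=a+1}^b(Y_i-1)$$
blocks. The maximum is at most twice the largest absolute value of the martingale with increments $Y_i-\mathbb E(Y_i\mid\text{earlier rounds})$. By Doob's inequality its mean is $O(M\sqrt n)$. So for fixed $p$, the final individual tests number $o(n)$ on average.

*The total.* The block-making tests are fair, and there are at most $T$ pooled steps. By (1) and Lemma 7,
$$\mathbb ET\le nH(p)+\big(\tfrac p2+O(p^2)\big)\mathbb ET+O(p)\cdot pn+o(n).$$
Rearranging and letting $n\to\infty$ gives the bound on $A(p)$. Omitting the confirmations of last guard items removes the term $p/2$ and gives the bound on $A_0(p)$. ∎

## 4 Lower bounds

We first put a conservative algorithm into a standard form. Delete the already cleared items from every test. Skip every test whose result is already determined, apart from the first individual test of each defective. This loses no information, adds no tests, and keeps the algorithm conservative.

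Every test is now of one of three kinds:

- a *pool*, which has at least two items and an uncertain result;
- a *single test*, which has one item and an uncertain result;
- a confirmation.

Each defective item receives either one positive single test or one confirmation, but not both.

### 4.1 Lower bound on the number of confirmations

**Theorem 9.** *Suppose a conservative algorithm in standard form makes $C$ confirmations and has $N$ negative pools. Then, for all $n$ and $p$,*
$$\mathbb EC\ge\frac pq\,\mathbb EN .$$

Dorfman's algorithm attains equality. A group of $s$ items is negative with probability $q^s$, and its last individual test is a confirmation with probability $pq^{s-1}$.

*Proof.* Suppose that when the defective set is $K$, the test at time $t$ is a negative pool $S$. No item of $S$ was cleared before time $t$. So for each $z\in S$, the run on $K\cup\{z\}$ agrees with the run on $K$ before time $t$, and has a positive result at time $t$.

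Continue from this positive result, choosing the later results ourselves. Keep a set $Z$ of candidates, starting with $Z=S$. Answer a test $Q$ positively if it meets $K$ or contains $Z$. Otherwise answer negatively and replace $Z$ by $Z\setminus Q$. At all times, $Z$ is nonempty, the items of $S\setminus Z$ are cleared, and the results are correct for $K\cup\{z\}$ for every $z\in Z$.

When the algorithm halts, pick $z\in Z$. We have produced the run on $K\cup\{z\}$, so it contains a positive test of $z$ alone. This test is not before time $t$, since the earlier results are also correct for $K$. It is not at time $t$, since $|S|\ge2$. We answered it positively, so $Z=\{z\}$ when it was made. All the other items of the positive pool $S$ had then been cleared, so the test is a confirmation.

We have mapped each pair $(K,t)$ describing a negative pool to a pair $(K\cup\{z\},z)$ describing a confirmation. This map is injective. The image determines $K$, and $t$ is the first time at which the runs on $K$ and $K\cup\{z\}$ have different results. The prior probability of $K\cup\{z\}$ is $p/q$ times that of $K$, and summing over all pairs $(K,t)$ proves the theorem. ∎

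### 4.2 Lower bound for conservative adaptive testing

**Theorem 10.** *For every $n$, every conservative adaptive algorithm satisfies the following bounds.*

1. *If $p\ge1-3^{-1/3}$, then $\mathbb ET\ge n$.*
2. *If $p<1/2$, then*
$$\mathbb ET\ge n\left(\sqrt{\frac{1-p}{1-2p}}\;H(p)-\frac{p^2}{1-2p}\right).$$

Bound 1 is sharp, since Dorfman's algorithm with groups of three beats individual testing at every smaller $p$. The same threshold appears for particular families of schemes in [1, 4]. Its proof is a simple count of the items cleared per test, in the spirit of work on finding nondefective items quickly [5]. Bound 2 combines Theorem 9 with the classical entropy bound for symbols of unequal cost [11].

*Proof.* For Bound 1, call an item *settled* once it has been cleared or tested alone. Every item must end up settled, since an uncleared item could be defective. A single test or a confirmation settles one item. By $(*)$, a pool of $s$ items is negative with probability at most $q^s$. So on average it settles at most $sq^s\le s3^{-s/3}\le1$ items. Hence $n\le\mathbb ET$.

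For Bound 2, put $\kappa=(1-p)/(1-2p)$, so that
$$\kappa-1=\frac p{1-2p}=\kappa\,\frac pq .$$
Charge $\kappa$ for a negative pool or a positive single test. Charge $1$ for a positive pool or a negative single test, and nothing for a confirmation.

Consider a pool or a single test, and let $P$ be the conditional probability of its cheaper result. By the arithmetic–geometric mean inequality and (2), its expected charge is
$$P+\kappa(1-P)\ge2\sqrt{\kappa P(1-P)}\ge\sqrt\kappa\,H(P).$$
Confirmations have zero entropy. So by the chain rule, the expected total charge is at least $\sqrt\kappa\,nH(p)$.

With defective set $K$, there are $|K|-C$ positive single tests. The total charge is therefore
$$T-C+(\kappa-1)(N+|K|-C)=T+(\kappa-1)|K|-\kappa\Big(C-\frac pqN\Big).$$
By Theorem 9, its mean is at most $\mathbb ET+(\kappa-1)pn$. Comparing the two estimates proves Bound 2. ∎

These bounds show that $A(p)>H(p)$ for every $p\ne1/2$. For $p>1/3$ this follows from Bound 1. For $p\le1/3$ we have $\kappa\le2$ and $H(p)\ge3H(1/3)\,p>2.7p$, so Bound 2 gives
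$$A(p)-H(p)\ge(\kappa-1)\left(\frac{H(p)}{\sqrt\kappa+1}-p\right)>0 .$$

*Proof of Theorem 1.* Since $\sqrt\kappa=1+p/2+O(p^2)$, Bound 2 and Theorem 8 together give
$$A(p)=\Big(1+\frac p2\Big)H(p)+O(p^2).$$
The counting bound and Theorem 8 give $A_0(p)=H(p)+O(p^2)$. All the claims now follow from $H(p)=p\log_2(1/p)+O(p)$. ∎
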